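# The Most Plausible Identification Formula in an Uncertain Causal Network Is Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

When the edges of a causal graph are uncertain, an analyst would like the identification formula that is most likely to be valid. Akbari et al. (NeurIPS 2023) left this problem open and studied two NP-complete surrogates. We show that the problem itself has no algorithmic solution. It is undecidable for one treatment, one outcome and strictly positive distributions, even when the whole graph is known except for sixteen independent edges. It also cannot be approximated. For every $\varepsilon\in(0,1/2)$, no algorithm distinguishes instances in which some formula is valid with probability at least $1-\varepsilon$ from instances in which every formula is valid with probability at most $\varepsilon$. With $k$ uncertain edges, the best approximation ratio of any algorithm, regardless of running time, is $2^{\Theta(k)}$. The surrogates attain a ratio of this order.

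## 1 Introduction

A causal effect can be estimated from observational data only if it is identifiable, that is, a function of the observational distribution. When the causal structure is a known acyclic directed mixed graph (ADMG), this question is settled. A polynomial-time algorithm decides identifiability and returns a formula, and the do-calculus is complete [7, 15, 17].

In practice some edges are in doubt. Akbari et al. [1] model this by giving each edge a probability, and they ask for the identification formula that is valid with the highest probability. One formula can be valid in many graphs, and they leave this optimization open. They consider two surrogates instead: the most probable subgraph in which the effect is identifiable, and the identifiable subgraph whose own subgraphs carry the most probability.

Complete identification algorithms exist for some structured families of graphs, notably Markov equivalence classes [8]. Yvernes et al. [18] compare notions of identifiability for arbitrary families. For a *given* formula and graph, Freni et al. [6] provide a falsifier that is correct relative to a parametric family, and Tikka [16] provides a sufficient test of validity. Kivva et al. [9] show that the do-calculus is incomplete when the input is an arbitrary collection of distributions. These works do not determine whether one can decide that several graphs share a formula.

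The closest negative results concern conditional independence. Its implication problem is undecidable [10, 11], and Li [12] shows that it remains so when the premises are two Bayesian networks. Those proofs rest on functional dependencies, whereas identification assumes positivity. They also do not bound the number of edges in which the networks differ. Moreover, the candidate graphs in [1] are all subgraphs of one ADMG, and subgraphs of one Bayesian network always share a formula, the truncated factorization. We therefore need a different mechanism.

Our main contributions are as follows.

1. We prove that it is undecidable whether two subgraphs of an ADMG that differ in sixteen edges share an identification formula (Theorem 3.1). Consequently, no sound and effective calculus is complete for identification under graph uncertainty.
2. We prove that the most plausible formula and its plausibility are uncomputable with sixteen independent uncertain edges (Theorem 4.1). If all observed variables are binary, computing the plausibility is still PSPACE-hard.
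3. We rule out every nontrivial additive approximation, and we show that the optimal multiplicative ratio for $k$ uncertain edges is $2^{\Theta(k)}$ (Theorem 4.2).

## 2 Preliminaries

Small letters denote variables, capital letters denote sets, and calligraphic letters denote graphs and functionals. We write $\mathcal G'\subseteq\mathcal G$ if $\mathcal G'$ is obtained by deleting edges, and $\mathcal G[D]$ for the subgraph induced by a vertex set $D$. An *algorithm* halts on every input.

A *model* of an ADMG $\mathcal G$ gives each vertex a finite state space. It has mutually independent hidden variables, each attached to a set of vertices that are pairwise joined by bidirected edges. Each vertex is drawn from a kernel given its parents and its hidden variables. The observational distribution $P$ must be strictly positive. A model of a subgraph of $\mathcal G$ is also a model of $\mathcal G$. We write $P_x(y)$ for $P(y\mid do(x))$.

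**Definition 2.1 (Valid formula [1]).** A functional $\mathcal F$ of the observational distribution is *valid* in $\mathcal G$ if $\mathcal F(P)=P_x(y)$ in every model of $\mathcal G$.

A functional valid in $\mathcal G$ is thus valid in all its subgraphs. Functionals are arbitrary maps. We call a functional a *closed formula* if it is built from marginals of $P$ by products, quotients and sums over the values of variables. The adjustment and front-door formulas are examples.

**Remark 2.1.** The formulas constructed below are valid for arbitrary hidden variables, and the counterexamples use one finite hidden variable per bidirected edge. Our theorems therefore hold under any of the usual conventions for hidden variables. In Corollary 3.2 we take them to be finite.

### 2.1 Problem setup

An instance consists of an ADMG $\mathcal G$, two vertices $x$ and $y$, and a rational probability $p_e$ for each edge. An edge is *uncertain* if $0<p_e<1$. As in [1], edges are independent, so the true graph is $\mathcal G_s\subseteq\mathcal G$ with probability
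$$\Pr(\mathcal G_s)=\prod_{e\in\mathcal G_s}p_e\prod_{e\notin\mathcal G_s}(1-p_e).$$
The *plausibility* of a functional is the total probability of the subgraphs in which it is valid.

**Problem (Most plausible formula).** Find a functional of maximum plausibility for $P_x(y)$, and find this maximum, denoted by $\mathrm{OPT}$.

The two surrogates of [1] have the values
$$\mathrm{val}_1=\max_{\mathcal G_s}\Pr(\mathcal G_s),\qquad \mathrm{val}_2=\max_{\mathcal G_s}\sum_{\mathcal G'\subseteq\mathcal G_s}\Pr(\mathcal G'),$$
where $\mathcal G_s$ ranges over the subgraphs in which the effect is identifiable.

**Example 1.** The running example of [1] has the certain edges $z\to x$, $t\to x$, $x\to y$ and $z\leftrightarrow t$. The edges $z\leftrightarrow x$, $t\leftrightarrow x$ and $z\leftrightarrow y$ have probabilities $0.7$, $0.7$ and $0.9$. Here $\mathrm{val}_1=0.081$ and $\mathrm{val}_2=0.1$.

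The formula $\sum_{z,t}P(y\mid x,z,t)P(z,t)$ is valid when $z\leftrightarrow y$ is absent. It is also valid when the other two uncertain edges are both absent. In all remaining cases the effect is not identifiable, so $\mathrm{OPT}=0.181$. The optimum combines two incomparable subgraphs, which neither surrogate can do.

## 3 Reduction from counter machines and establishing undecidability

A *counter machine* has $d\ge2$ counters, initially zero, and finitely many states. These include distinct initial, accepting and rejecting states, and the machine halts in the last two. In any other state it reads which counters are zero, changes exactly one counter by $\pm1$ without making it negative, and moves to a new state.

Two counters simulate Turing machines effectively [14]. By the usual diagonal argument, no algorithm answers "yes" on all machines that accept and "no" on all machines that reject.

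**Theorem 3.1.** *From a counter machine one can compute an ADMG $\mathcal G$, vertices $x,y$, and two disjoint sets $E_1,E_2$ of eight directed edges each, with the following properties. Let $\mathcal G_1=\mathcal G\setminus E_2$ and $\mathcal G_2=\mathcal G\setminus E_1$.*

1. *The effect $P_x(y)$ is identifiable in $\mathcal G_1$ and in $\mathcal G_2$.*
2. *If the machine accepts, some closed formula is valid in both graphs.*
3. *If the machine rejects, no functional is valid in both graphs.*

The existence of a common formula is therefore undecidable for every class of formulas between closed formulas and arbitrary functionals.

**Corollary 3.2.** *The pairs of ADMGs that share a valid functional for $P_x(y)$ are not recursively enumerable. In particular, no sound calculus with mechanically checkable derivations certifies all such pairs.*

We describe the construction in two stages. Proofs are deferred to Appendix A.

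### 3.1 From machines to boards

We first turn the machine into a puzzle in which tokens slide along tracks.

A *board* consists of disjoint directed graphs $\Gamma_0,\dots,\Gamma_d$, called *tracks*, without loops or opposite arcs. Track $\Gamma_j$ has a start vertex $o_j$, and $\Gamma_0$ has a goal vertex $z$ with no outgoing arc. The board also has *links*, each joining a vertex of $\Gamma_0$ to a vertex of another track. Let $W$ be the set of all vertices, and let $\mathcal B$ be the undirected graph on $W$ formed by the arcs and links.

A *position* $\omega=(\omega_0,\dots,\omega_d)$ consists of a directed walk from $o_j$ in each track $\Gamma_j$. Its *top* is the set of last vertices of these walks. A position is *legal* if its top contains no link. A *move* passes between two legal positions by extending or retracting one walk by one arc. The initial position $\omega^\circ$, in which all walks have length zero, must be legal. Let $K$ be the set of positions reachable from it.

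**Lemma 3.3.** *From a counter machine one can compute, in polynomial time for fixed $d$, a board and eight vertex sets $D_i=A_i\sqcup C_i$, $0\le i\le7$, with the following properties.*

- **(B1)** *Each component of $\mathcal B[D_i]$ is either an arc $a\to c$ with $a\in A_i$ and $c\in C_i$, or the singleton $\{z\}$ with $z\in A_i$. Every arc, and $\{z\}$, occurs for exactly one $i$, called its class.*
- **(B2)** *No arc enters a start vertex. Exactly one arc leaves $o_0$, say $o_0\to b$. It has class $0$ and is the only arc entering $b$. The vertices $o_0$ and $b$ are linked to the same vertices.*
- **(B3)** *If the machine accepts, some position in $K$ has $z$ in its top. If it rejects after $N$ steps, no position in $K$ does, and $|K|\le4(N+1)|W|$.*

The number of classes does not depend on the machine. This is what bounds the number of uncertain edges.

### 3.2 From boards to causal graphs

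Put $x=o_0$ and $O=\{o_1,\dots,o_d\}$. Form $\mathcal B^+$ from $\mathcal B$ by adding a clique $h_0,\dots,h_7$ and joining $h_i$ to every vertex of $W\setminus D_i$. The ADMG $\mathcal G$ has the vertex set
$$W\cup\{g,h_0,\dots,h_7,y_0,\dots,y_7,y\}$$
and the following edges.

- **Bidirected edges:** those of $\mathcal B^+$ with $g$ in place of $x$, the edge $g\leftrightarrow x$, and $h_i\leftrightarrow y_i$ for $0\le i\le7$.
- **Common directed edges:** $c\to h_i$ for $c\in C_i$, the edge $h_0\to y_0$, and $v\to y$ for $v\in O\cup\{y_7\}$.
- **The set $E_1$:** $e_0=(x\to b)$ and $e_i=(y_{i-1}\to y_i)$ for $1\le i\le7$.
- **The set $E_2$:** $f_0=(g\to x)$ and $f_i=(h_i\to y_i)$ for $1\le i\le7$.

The arcs of the board have become bidirected edges, and $\mathcal G$ is acyclic.

**Lemma 3.4.** *The formula $P(y\mid x)$ is valid in every subgraph of $\mathcal G$ that lacks $f_0$. The formula $P(y)$ is valid in every subgraph that lacks an edge of $E_1$.*

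Hence $\mathcal G_1$ and $\mathcal G_2$ share a functional exactly when $x$ and $y$ are independent in every distribution that both graphs can generate.

The two graphs divide the work as follows. In $\mathcal G_2$, the variable $y_i$ obeys one conditional independence for each move of class $i$. In $\mathcal G_1$, the variable $y_7$ is a noisy function of each $y_i$, so it inherits all these independences. A certain product of conditional distributions along the walks of a position is then invariant under moves, and it no longer depends on $x$ once the goal is reached.

**Proposition 3.5.** *If some position in $K$ has $z$ in its top, then a closed formula is valid in both $\mathcal G_1$ and $\mathcal G_2$.*

For the converse, satisfying these independences is not enough, because hidden variables impose further constraints. We construct both models explicitly.

**Proposition 3.6.** *If $K$ is finite and no position in $K$ has $z$ in its top, then $\mathcal G_1$ and $\mathcal G_2$ have models with the same observational distribution, in which $x$ and $y$ are dependent.*

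Theorem 3.1 follows from Lemmas 3.3 and 3.4 and these two propositions.

## 4 Limits of algorithmic approaches

With independent edges, all $2^{16}$ choices of edges from $E_1\cup E_2$ contribute to the plausibility. We choose probabilities for which the compatibility of $\mathcal G_1$ and $\mathcal G_2$ decides the optimum.

**Theorem 4.1.** *There are sixteen rational probabilities and a rational $\alpha>0$ such that the following hold for instances with sixteen uncertain edges carrying these probabilities.*

1. *No algorithm distinguishes $\mathrm{OPT}\ge1-\alpha/2$ from $\mathrm{OPT}\le1-\alpha$.*
2. *No algorithm, given an instance and a positive rational distribution $P$ on binary variables, returns $\mathcal F(P)$ to within $2^{-13}$ for some most plausible functional $\mathcal F$.*

The gap can be made as wide as possible.

**Theorem 4.2.**

1. *For every $\varepsilon\in(0,1/2)$ there is a $k$ such that no algorithm distinguishes $\mathrm{OPT}\ge1-\varepsilon$ from $\mathrm{OPT}\le\varepsilon$ on instances with $k$ uncertain edges. This holds even if the effect is identifiable with probability at least $1-\varepsilon$.*
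2. *On instances with at most $k$ uncertain edges,*
$$\mathrm{val}_1\le\mathrm{val}_2\le\mathrm{OPT}\le2^k\,\mathrm{val}_1 .$$
*There is a constant $c>0$ such that, for each $k\ge16$, no algorithm returns on all such instances a rational $v$ with $v\le\mathrm{OPT}\le2^{ck}v$.*

Thus the surrogates of [1] are optimal among all algorithms, up to the constant in the exponent.

Definition 2.1 asks for validity on all finite state spaces. Fixing the state spaces does not make the problem easy.

**Corollary 4.3.** *If validity is required only in models whose observed variables are all binary, then the gap problem in Theorem 4.1(1) is PSPACE-hard.*

By comparison, both surrogates are solvable in polynomial time when only sixteen edges are uncertain.

## 5 Concluding remarks

Identification in a known graph has a polynomial-time algorithm and a complete calculus. We showed that doubt about sixteen edges removes every algorithm and every complete calculus, even though the causal order is known. Exact methods for uncertain networks must restrict the family of graphs or the class of models.

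Several questions remain. With one uncertain edge the two subgraphs are nested, and the identification algorithm solves the problem. The least number of uncertain edges that gives undecidability therefore lies between two and sixteen. Our query is the effect of one variable on another, and we do not settle the special queries $P(Y\mid do(V\setminus Y))$ on which the algorithms of [1] focus. Finally, we made no attempt to optimize the constant $c$.

# Appendix

## A Formal proofs

Section A.1 constructs the board and Section A.2 the common formula. Sections A.3 and A.4 construct the counterexample. Section A.5 proves the remaining statements.

### A.1 Reduction from counter machines to boards

**Proof of Lemma 3.3.**

*Counter tracks.* For $j\ge1$, let $\Gamma_j$ have vertices $0,1,2,3$, arcs $0\to1\to2\to3\to1$, and start vertex $0$. A walk from the start is determined by its length $n$. Write $\tau(n)$ for its last vertex, so that $\tau(n)=0$ exactly when $n=0$.

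*A preliminary control track.* For each state $q$ and each $t\in\{0,1,2,3\}^d$, create a vertex $(q,t)$. For each $j\ge1$, link it to all vertices of $\Gamma_j$ except $t_j$.

Suppose that in state $q$, with the zero pattern of $t$, the machine changes counter $j$ and enters state $q'$. Consider each $t'$ that differs from $t$ only in coordinate $j$, where $t_j\to t'_j$ is an arc if the step is an increment and $t'_j\to t_j$ is an arc if it is a decrement. There are at most two such $t'$. For each, create a vertex $(q,t,t')$ and the arcs
$$(q,t)\to(q,t,t')\to(q',t').$$
For each $j'\ge1$, link $(q,t,t')$ to all vertices of $\Gamma_{j'}$ except $t_{j'}$ and $t'_{j'}$.

Finally, add an unlinked goal vertex, with an arc from every $(q,t)$ in which $q$ is the accepting state. The start vertex is $(q_0,0)$, where $q_0$ is the initial state.

Let $q_l$ and $\mathbf n_l$ be the state and the counter vector after $l$ steps. Put $t^l=\tau(\mathbf n_l)$ and $v_l=(q_l,t^l,t^{l+1})$. Let $w_l$ be the walk $(q_0,t^0),v_0,(q_1,t^1),\dots,(q_l,t^l)$. While the machine has not accepted, the available moves are as follows.

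- At $(w_l;\mathbf n_l)$ no counter can move. The control walk can retract to $(w_{l-1}v_{l-1};\mathbf n_l)$ if $l>0$. It can extend to $(w_lv;\mathbf n_l)$ for each out-neighbor $v$.
- At $(w_lv;\mathbf n_l)$ with $v=(q_l,t^l,t')$, the control walk can retract. It cannot extend, because $t'\ne t^l$. The only candidate counter move is the machine's step to $\mathbf n_{l+1}$, which is legal exactly when $v=v_l$.
- At $(w_lv_l;\mathbf n_{l+1})$ the only counter move is the step back. The control walk cannot retract, and it can extend only to $(w_{l+1};\mathbf n_{l+1})$.

If the machine accepts, the goal is therefore reached without retracting the control walk. If it rejects after $N$ steps, the listed positions are closed under moves, avoid the goal, and number at most $4(N+1)$.

*Reducing the degree.* Discard control vertices that have no arcs. Replace each remaining control vertex $v$ by a directed path with one vertex for each arc at $v$, incoming arcs first. Give the path of the start vertex an extra first vertex $o_0$, and give the path of the goal an extra last vertex $z$. Every vertex now meets at most three arcs. Call these vertices *old*.

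Subdivide every arc into six, and assign the five new vertices to the same original vertex as the tail. Every vertex inherits the links of its original vertex. This defines $\Gamma_0$.

Walks in $\Gamma_0$ project to walks in the preliminary track, and each projected walk has at most $|W|$ preimages. Projection preserves legality, and it sends a move either to a move or to no change. Conversely, a sequence of moves that never retracts the control walk lifts to $\Gamma_0$. This proves (B3).

*Classes.* At each old vertex, label the ends of the incident undivided arcs with distinct elements of $\{0,1,2\}$. Use the label $0$ at $o_0$ and at $z$. If an undivided arc has end labels $i$ and $i'$, give its six pieces the classes
$$i,\ 3,\ m,\ m',\ 3,\ i',\qquad m,m'\in\{0,1,2\},\quad m\ne i,\quad m'\notin\{m,i'\}.$$
The arcs on any undirected path of length at most three in $\Gamma_0$ then have distinct classes. In each counter track, give the four arcs the classes $4,5,6,7$.

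Let $A_i$ and $C_i$ be the tails and the heads of the arcs of class $i$, and add $z$ to $A_1$. The only neighbor of $z$ meets arcs of classes $3$ and $0$, so $z$ is isolated in $\mathcal B[D_1]$. No $D_i$ contains a link, since none contains both control and counter vertices. This proves (B1). Property (B2) holds by construction. ∎

### A.2 The common formula

**Proof of Lemma 3.4.** Without $f_0$, the vertex $x$ has no parents, and it shares hidden variables only with the childless vertex $g$. Hence $P_x(y)=P(y\mid x)$.

By (B2), the only directed path from $x$ to $y$ is $x\to b\to h_0\to y_0\to\dots\to y_7\to y$. It contains all of $E_1$. If it is broken, then $P_x(y)=P(y)$. ∎

**Proof of Proposition 3.5.** For closed formulas, write $\Phi=_j\Phi'$ if they agree in all models of $\mathcal G_j$. Let $\approx$ be the equivalence relation generated by $=_1$ and $=_2$. It is preserved by substitution into a larger closed formula.

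It suffices to prove $P(y\mid x)\approx P(y)$. Indeed, let $\Phi_0=P(y\mid x),\Phi_1,\dots,\Phi_n=P(y)$ be a chain witnessing this, and let $J$ be the set of indices $l$ with $\Phi_{l-1}=_1\Phi_l$. Closed formulas are positive, so we may define
$$\mathcal F=P(y\mid x)\prod_{l\in J}\frac{\Phi_l}{\Phi_{l-1}}.$$
In $\mathcal G_1$ every ratio is $1$, so $\mathcal F=P(y\mid x)$. In $\mathcal G_2$ the omitted ratios are $1$, so the product telescopes and $\mathcal F=P(y)$. By Lemma 3.4, $\mathcal F$ is valid in both graphs.

*Independences in $\mathcal G_1$.* For $i\ge1$, the vertex $y_i$ has the single parent $y_{i-1}$, and it shares hidden variables only with the childless vertex $h_i$. Hence
$$y_7\perp W\mid y_i\qquad(0\le i<7).\tag{1}$$

*Independences in $\mathcal G_2$.* Let $R$ be a component of $\mathcal B[D_i]$, and let $T\subseteq W\setminus R$ contain no neighbor of $R$ in $\mathcal B$. We claim that
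$$R\perp T\qquad\text{and}\qquad y_i\perp R\cap A_i\mid (R\cap C_i)\cup T.\tag{2}$$
Regard $g$ and $x$ as a single vertex. The vertices of $W$ then have no parents in $\mathcal G_2$. By (B1), no bidirected edge joins $R$ to $U=T\cup(C_i\setminus R)\cup\{h_i,y_i\}$. So $R$ is independent of the hidden variables and private randomness of $U$. The latter determine $T$, and together with $R\cap C_i$ they determine $y_i$. This proves (2).

Combining (1) and (2) gives
$$\begin{aligned}
P(y_7\mid R,T)&=_1\sum_{y_i}P(y_7\mid y_i)P(y_i\mid R,T)\\
&=_2\sum_{y_i}P(y_7\mid y_i)P(y_i\mid R\cap C_i,T)\ =_1\ P(y_7\mid R\cap C_i,T).
\end{aligned}\tag{3}$$
For $i=7$, the two ends agree in $\mathcal G_2$ directly by (2).

*An invariant.* For a position $\omega$ with walks $\omega_j=(v_{j,0},\dots,v_{j,n_j})$, define
$$\Phi_\omega(x,y)=\sum P(y\mid y_7,O)\,P(O)\,\prod_{j=0}^{d}\prod_{l<n_j}P(v_{j,l+1}\mid v_{j,l})\;\cdot P(y_7\mid v_{0,n_0},\dots,v_{d,n_d}).$$
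Each occurrence of a vertex on a walk has its own index. The sum runs over $y_7$ and over all these indices except $v_{0,0}=x$.

In $\mathcal G_2$ we have $x\perp O$, because $\omega^\circ$ is legal. We also have $y\perp x\mid y_7,O$. Hence $P(y\mid x)=_2\Phi_{\omega^\circ}$.

Suppose a move extends $\omega$ to $\omega'$ by the arc $a\to c$, and let $T$ be the set of the other top vertices. Both positions are legal, so (2) and (3) apply to $R=\{a,c\}$. They give
$$P(y_7\mid a,T)=_2\sum_cP(c\mid a)P(y_7\mid a,c,T)\approx\sum_cP(c\mid a)P(y_7\mid c,T).$$
Thus $\Phi_\omega\approx\Phi_{\omega'}$, and so $P(y\mid x)\approx\Phi_\omega$ for every $\omega\in K$.

Choose $\omega\in K$ with top $\{z\}\cup T$. By (3) with $R=\{z\}$, we may replace $P(y_7\mid z,T)$ by $P(y_7\mid T)$. The factors along the control walk then sum to $1$. Hence $P(y\mid x)\approx\Psi(y)$ for a closed formula $\Psi$ that does not involve $x$. Multiplying by $P(x)$ and summing over $x$ gives $P(y)\approx\Psi(y)$. Therefore $P(y\mid x)\approx P(y)$. ∎

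### A.3 Realizing distributions near the uniform one

From now on, every variable takes values in a cube $\{\pm1\}^m$, and densities are relative to the uniform distribution. A *character* is a product of coordinates, and its *support* is the set of variables it involves.

For a function $u$, let $u_D$ be its average over all variables outside $D$. We call $u$ *centered* in a variable if its average over that variable is zero. A density $p$ *factorizes* over an undirected graph $\mathcal A$ if, for every $D$, the marginal $p_D$ is the product of the marginals on the components of $\mathcal A[D]$.

Evans [3] perturbs the uniform distribution to find the tangent directions of hidden variable models. We need the following exact statement, in the same spirit.

**Lemma A.1.** *Fix an undirected graph $\mathcal A$ and the state spaces. Every density that factorizes over $\mathcal A$ and is close enough to $1$ is generated by a model of the bidirected graph $\mathcal A$ with one finite hidden variable per edge.*

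*Proof.* For a nonconstant character $\chi=\prod_{v\in\operatorname{supp}\chi}\chi_v$, let $\theta_\chi$ be the joint cumulant of the signs $\chi_v$. We use two standard facts [13]. A joint moment is the sum, over set partitions, of the products of the cumulants of the blocks. A joint cumulant vanishes if its arguments split into two independent groups.

By the first fact, the density equals
$$\sum_{\mathcal X}\prod_{\chi\in\mathcal X}\theta_\chi\chi,\tag{4}$$
where $\mathcal X$ ranges over the sets of nonconstant characters with pairwise disjoint supports. By the second, $\theta_\chi=0$ unless the support of $\chi$ is connected. All $\theta_\chi$ tend to $0$ as the density tends to $1$.

For each $\chi$ with connected support, choose a spanning tree $\mathcal T_\chi$ of the support. Place an independent fair sign $r_{e,\chi}$ on each of its edges $e$. Choose numbers $a_{\chi,v}$, $v\in\operatorname{supp}\chi$, that have equal absolute values and product $\theta_\chi$. Given the signs, draw the variables independently, giving $v$ the density
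$$1+\sum_{\chi:\ v\in\operatorname{supp}\chi}a_{\chi,v}\,\chi_v\prod_{e\in\mathcal T_\chi,\ e\ni v}r_{e,\chi},$$
where the sum is over characters with connected support. This is positive when the cumulants are small.

Multiply these densities and average over the signs. A term survives only if, for every $\chi$ and every edge of $\mathcal T_\chi$, both endpoints or neither selected $\chi$. So each $\chi$ is selected by all of its support or by none of it, and the result is (4). ∎

### A.4 The counterexample

**Proof of Proposition 3.6.**

**Step 1: a density and a signal on $W$.** Consider the finitely many walks that occur in $K$. This set is closed under prefixes. Give each $v\in W$ a cube with at least one coordinate, large enough that the walks $w$ ending at $v$ can be assigned distinct nonconstant characters $\xi_w$ of $v$. By (B2), we can take $x,b,o_1,\dots,o_d$ to be single signs.

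For a small $\beta>0$ and each arc $a\to c$, put
$$\kappa_{ac}=\beta\sum\xi_w\,\xi_{wc},$$
where the sum is over the occurring walks $wc$ whose last arc is $a\to c$. This function is centered in $a$ and in $c$. Define
$$p=\sum_{\text{matchings }\mathcal M\text{ of arcs}}\ \prod_{(a\to c)\in\mathcal M}\kappa_{ac}.$$
The marginal $p_D$ is the same sum over the matchings inside $D$. For small $\beta$, then, $p$ is a positive density close to $1$ with uniform one-variable marginals. It factorizes over every graph on $W$ that contains all the arcs.

For a function $u$ that does not depend on $a$, let $\Lambda_{ac}u$ be the average of $\kappa_{ac}u$ over $c$, and let
$$\Delta_{ac}u=\kappa_{ac}u-\Lambda_{ac}u.$$
The function $\Delta_{ac}u$ is centered in $a$ and in $c$. Operators belonging to different tracks commute.

For a set $S$ with one vertex from each track, put
$$\gamma^S=\sum_{\omega\in K\text{ with top }S}\beta^{-|\omega|}\prod_{j=0}^d\xi_{\omega_j},$$
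where $|\omega|$ is the total length of the walks. Suppose that $S'$ arises from $S$ by replacing $a$ with $c$ along an arc, and that neither set contains a link. Then
$$\Lambda_{ac}\gamma^{S'}=\gamma^S.\tag{5}$$
Indeed, by orthonormality $\Lambda_{ac}$ sends $\xi_{wc}$ to $\beta\xi_w$ if $w$ ends at $a$, and to $0$ otherwise. Since $K$ is closed under moves, the surviving terms correspond exactly to the positions in $K$ with top $S$.

Call $X\subseteq W$ a *cell* if it contains no link and meets each track either in one vertex or in the two ends of an arc. For a cell $X$, let $S$ be $X$ without the tails of its arcs, and put
$$\sigma^X=\Big(\prod_{(a\to c)\subseteq X}\Delta_{ac}\Big)\gamma^S.$$
Put $\sigma^X=0$ if $X$ is not a cell. Each $\sigma^X$ depends only on $X$ and is centered in every variable of $X$. The *signal* is $\sigma=\sum_X\sigma^Xp_{W\setminus X}$, and its marginals are
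$$\sigma_D=\sum_{X\subseteq D}\sigma^X\,p_{D\setminus X}.\tag{6}$$
In particular, by (B2),
$$\sigma_{\{x\}\cup O}=x\,o_1\cdots o_d.\tag{7}$$

We claim that $u=\sigma$ has the following property for $\mathcal A=\mathcal B$ and every class $i$.

> $(*_i)$ If $D\supseteq C_i$ and $R\subseteq D_i$ is a component of $\mathcal A[D]$, then $u_D/p_R$ does not depend on the variables in $R\cap A_i$.

By (B1), the only cases to check are $R=\{z\}\subseteq A_i$ and $R=\{a,c\}$.

In the first case, $\sigma^X=0$ whenever $z\in X$, because $z$ is not a tail and lies in no top. Also $p_{D\setminus X}$ does not involve $z$, because $z$ is isolated in $\mathcal B[D]$.

In the second case $p_R=1+\kappa_{ac}$. Group the terms of (6) by $X'=X\setminus R$. The group of $X'$ equals $p_{D\setminus(R\cup X')}$ times
$$p_R\,\sigma^{X'}+\sigma^{X'\cup\{a\}}+\sigma^{X'\cup\{c\}}+\sigma^{X'\cup\{a,c\}}.$$
No vertex of $X'$ is adjacent to $a$ or $c$, so either all of the last three sets are cells or none is. If all are, then by (5) the last three terms sum to
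$$(\Lambda_{ac}+1+\Delta_{ac})\,\sigma^{X'\cup\{c\}}=p_R\,\sigma^{X'\cup\{c\}}.$$
Every group is therefore $p_R$ times a function that does not involve $a$. This proves the claim.

Let $\mathcal B^-$ be $\mathcal B$ without the links at $x$. Every $D\supseteq C_0$ contains $b$, so by (B2) the graphs $\mathcal B[D]$ and $\mathcal B^-[D]$ have the same components. Hence $\sigma$ also satisfies $(*_0)$ for $\mathcal A=\mathcal B^-$.

**Step 2: decomposing the signal.** Fix either $\mathcal A=\mathcal B$ and any class $i$, or $\mathcal A=\mathcal B^-$ and $i=0$. Write $C=C_i$. Let $N_i$ be the linear space of functions $\psi$ of $W$ such that, for every $D\subseteq W$,
$$\psi_D=p_R\,\psi_{D\setminus R}\quad\text{whenever $R\subseteq D_i$ is a component of }\mathcal A[D].\tag{8}$$
Let $L_i$ be the span of the products $\varphi\psi$, where $\varphi$ is a function of $C$ and $\psi\in N_i$. Every element of $L_i$ satisfies $(*_i)$. We prove the converse.

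First, suppose that every component of $\mathcal A[Z]$ contains a vertex outside $D_i$, and let $\chi$ be a character with support $Z$. Then
$$\chi\,p_{W\setminus Z}\in N_i.\tag{9}$$
If $Z\not\subseteq D$, both sides of (8) vanish. If $Z\subseteq D$, then $R$ is disjoint from $Z$, and (8) follows from the factorization of $p$.

Now let $u\ne0$ satisfy $(*_i)$. List the subsets of $W\setminus C$ in an order that extends inclusion, and let $X$ be the first one for which $u'=u_{X\cup C}$ is nonzero. Then $u'$ is centered in every variable of $X$.

No component $R\subseteq D_i$ of $\mathcal A[X\cup C]$ meets $X$. Otherwise, $(*_i)$ gives $u'=p_Ru''$ with $u''$ independent of the variables in $R\cap X$. Averaging over these variables gives $p_{R\cap C}\,u''=0$, and so $u'=0$.

Let $Z$ be the union of the components of $\mathcal A[X\cup C]$ that meet $X$. Each character in the expansion of $u'$ is the product of a character of $C$ and a character with support exactly $Z$. By (9), $u'p_{W\setminus Z}\in L_i$.

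The marginal of $u'p_{W\setminus Z}$ on $X'\cup C$ is zero unless $X'\supseteq X$. For $X'=X$ it is $u'p_{C\setminus Z}=u'$, because $C$ contains no arc. Subtracting $u'p_{W\setminus Z}$ from $u$ therefore preserves $(*_i)$ and moves the first nonzero marginal later in the list. Repeating this shows that $u\in L_i$.

In particular $\sigma\in L_i$. So there are functions $\psi^{i,\bar c}\in N_i$, indexed by the values $\bar c$ of $C_i$, such that
$$\sigma=\sum_{\bar c}\mathbf 1[C_i=\bar c]\;\psi^{i,\bar c}.\tag{10}$$

**Step 3: making the signal available at $h_i$.** We use response variables, as in [2]. Place at $h_i$ a vector of signs $\tilde s_i=(\tilde s_i(\bar c))_{\bar c}$. With $\mathcal A=\mathcal B$, consider the density
$$p+\delta\sum_{i=0}^7\sum_{\bar c}\tilde s_i(\bar c)\,\psi^{i,\bar c}.\tag{11}$$

This density factorizes over $\mathcal B^+$. To see this, take $D\subseteq W$ and a nonempty set $I$ of classes. The vertices $h_i$, $i\in I$, lie in one component of the subgraph induced by them and $D$. Every other component $R$ is a component of $\mathcal B[D]$ that is contained in $D_i$ for all $i\in I$. In the marginal of (11) the terms with $i\notin I$ vanish, and (8) extracts the factor $p_R$ from the others. For $I=\emptyset$ the marginal is $p_D$.

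The state spaces do not depend on $\beta$ or $\delta$. Taking first $\beta$ and then $\delta>0$ small enough, we can generate (11) by Lemma A.1. The vertex $h_i$ has the parents $C_i$, so it can compute $s_i=\tilde s_i(C_i)$. By (10),
$$\mathbb E[s_i\mid W]=\delta\sigma/p.\tag{12}$$

The same argument applies with $\mathcal A=\mathcal B^-$ and the class $0$ alone, and we take $\beta,\delta$ small enough for both uses. It generates $W$ with density $p$, together with a sign $s_0$ that satisfies (12). In this second construction the only neighbor of $x$ is $b$, since $x\in A_0$. We may therefore draw $x$ first, and let $b$ privately draw their shared hidden variable from its conditional law given $x$. This uses the edge $x\to b$ and no bidirected edge at $x$.

**Step 4: the two models.** We use a parity device, as in [4]. Suppose that $v\to v'$ and $v\leftrightarrow v'$ are both edges and that $v$ has computed a sign $s$. Put a fresh fair sign $r$ on the bidirected edge, and set $v=sr$ and $v'=vr$. Then $v'=s$. If no other vertex reads $v$, its observed value is a fair sign independent of all other observed variables. We say that $v$ *passes* $s$ to $v'$.

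For a small $\rho>0$, let $\pi=\prod_{i=1}^7(1+\rho\,y_{i-1}y_i)$. Both models will have the following observational distribution.

- The variables $W$ have density $p$.
- Given $W$, the signs $y_0,\dots,y_7$ have density
$$\pi+\rho\,y_0\,\pi\,\delta\sigma/p.\tag{13}$$
- Given these variables, the sign $y$ has density $1+\tfrac12\,y\,y_7\,o_1\cdots o_d$.
- The variables $g,h_0,\dots,h_7$ are fair signs, independent of each other and of the rest.

This distribution is strictly positive, and the kernel of $y$ is allowed in both graphs.

*The model of $\mathcal G_1$.* Use the second construction of Step 3. The vertex $h_0$ draws a sign with mean $\rho s_0$ and passes it to $y_0$. For $i\ge1$, the vertex $y_i$ has mean $\rho y_{i-1}$ given its parent. The vertices $g,h_1,\dots,h_7$ are independent fair signs. Equation (12) gives (13).

*The model of $\mathcal G_2$.* Use the first construction of Step 3, with $g$ computing the value of $x$ and passing it to $x$. It remains to produce (13).

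Place two further signs $\tilde y_i(1),\tilde y_i(-1)$ at each $h_i$, and put $r_i^{\pm}=\tilde y_i(1)\pm\tilde y_i(-1)$. Write $y^I=\prod_{i\in I}y_i$, and expand
$$\pi=\sum_Ia_Iy^I,\qquad \rho\,y_0\,\pi=\sum_Ia'_Iy^I.$$
The second expansion contains only sets of odd size. Give the new signs the joint density
$$\sum_Ia_I\prod_{i\in I}r_i^++\sum_Ia'_I\;r^-_{\min I}\prod_{i\in I\setminus\{\min I\}}r_i^+ .$$
It has average $1$ and tends to $1$ as $\rho\to0$. For small $\rho$, Lemma A.1 generates it on the clique $h_0,\dots,h_7$, independently of Step 3.

Let $h_i$ pass $\tilde y_i(s_i)$ to $y_i$. Averaging over the unused signs replaces $r_i^+$ by $y_i$ and $r_i^-$ by $s_iy_i$. Given $W$ and $s_0,\dots,s_7$, the density of $y_0,\dots,y_7$ is therefore
$$\pi+\sum_Ia'_I\,s_{\min I}\,y^I.$$
This is affine in the $s_i$, so (12) again gives (13).

Finally, $\mathbb E[x]=0$, while (7) gives
$$\mathbb E[xy]=\tfrac12\,\mathbb E[x\,o_1\cdots o_d\,y_7]=\tfrac12\rho^8\delta\ne0.$$
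So $x$ and $y$ are dependent. ∎

### A.5 Consequences for the most plausible formula

**Proof of Corollary 3.2.** Two graphs fail to share a functional exactly when there are two models, each belonging to one of the graphs, with the same observational distribution and different effects. For fixed sizes of the observed and hidden state spaces, this is a first-order statement over the reals, so it is decidable by Tarski's theorem. The pairs without a common functional are therefore recursively enumerable. If the other pairs were too, the problem would be decidable, contradicting Theorem 3.1. ∎

**Proof of Theorem 4.1.** Take $\mathcal G$ from Theorem 3.1. For a rational $\eta\in(0,1/8]$, put
$$\mu=\eta/7,\qquad\lambda=\eta\mu^7/8,\qquad\alpha=\lambda^8,\qquad\nu=2\alpha/\mu^7.$$
Note that $\nu\le\eta$. Give $e_0,\dots,e_7$ probability $\lambda$, give $f_1,\dots,f_7$ probability $\mu$, and give $f_0$ probability $\nu$. All other edges have probability $1$.

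*Suppose the machine rejects.* Every functional is invalid in $\mathcal G_1$ or in $\mathcal G_2$. In the first case it is invalid in all supergraphs of $\mathcal G_1$, which have total probability $\alpha$. In the second case it loses at least
$$\Pr(\mathcal G_2)=(1-\lambda)^8\mu^7\nu\ge2\alpha(1-\eta)>\alpha.$$
By Lemma 3.4, the formula $P(y)$ has plausibility at least $1-\alpha$. Hence $\mathrm{OPT}=1-\alpha$. Moreover, every optimal functional is invalid in $\mathcal G_1$, and so it must be valid in all subgraphs that lack an edge of $E_1$.

*Suppose the machine accepts.* Let $\mathcal F$ be the common closed formula, and let $\mathcal F^*$ be the entrywise median of $P(y\mid x)$, $P(y)$ and $\mathcal F$. The median is valid wherever two of the three formulas are valid. By Lemma 3.4, this covers the subgraphs of $\mathcal G_1$, the subgraphs of $\mathcal G_2$, and the graphs that lack both $f_0$ and an edge of $E_1$.

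Every other graph contains $f_0$ and some $e_i$, or contains all of $E_1$ and some $f_i$. These graphs have total probability at most
$$8\lambda\nu+\alpha(7\mu+\nu)\le4\eta\alpha .$$
Hence
$$\mathrm{OPT}\ge1-4\eta\alpha.\tag{14}$$
Taking $\eta=1/8$ proves the first statement.

For the second statement, let $P^0$ be the following distribution on fair signs. The sequence $x,b,y_0,\dots,y_7,y$ is a Markov chain with consecutive correlations $1/2$, and all other variables are independent of it and of each other.

The graph $\mathcal G_1$ generates $P^0$, with $h_0$ passing a noisy copy of $b$ to $y_0$. So does $\mathcal G\setminus\{e_0\}$, in which $g$ shares the value of $b$ through $g\leftrightarrow b$ and passes a noisy copy to $x$.

If the machine accepts, an optimal functional has plausibility above $1-\alpha$, so it is valid in $\mathcal G_1$. Its value at $P^0$ for $x=y=1$ is then $\frac12+2^{-11}$. If the machine rejects, an optimal functional is valid in $\mathcal G\setminus\{e_0\}$, and this value is $\frac12$. An approximation to within $2^{-13}$ would separate the two cases. ∎

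**Proof of Theorem 4.2.** Take $n$ copies of the instance above that share the vertex $x$ and are otherwise disjoint. Add a new outcome $y^*$ whose parents are the copies $y^{(1)},\dots,y^{(n)}$ of $y$. This instance has $16n$ uncertain edges.

A model of a subgraph restricts to a model of its $j$th copy, with the same effect of $x$ on $y^{(j)}$. This is because the other copies of $g$, and their hidden variables, act as private randomness for $x$. Under $do(x)$ the copies are independent, so
$$P_x(y^*)=\sum_{y^{(1)},\dots,y^{(n)}}P\big(y^*\mid y^{(1)},\dots,y^{(n)}\big)\prod_{j=1}^nP_x\big(y^{(j)}\big).\tag{15}$$

If the machine accepts, substitute $\mathcal F^*$ for each factor of the product. By (14), $\mathrm{OPT}\ge(1-4\eta\alpha)^n$.

Suppose the machine rejects, and fix a functional. Let $\mathcal S_j$ be the set of $j$th copies of the graphs in which it is valid. This set is closed under subgraphs. It cannot contain both $\mathcal G_1$ and $\mathcal G_2$. To see this, use the two models of Proposition 3.6 in copy $j$, make the variables of the other copies independent fair signs, and let $y^*$ be a noisy copy of $y^{(j)}$. The two observational distributions agree and the effects differ. As in the previous proof, $\Pr(\mathcal S_j)\le1-\alpha$. Independence of the edges gives $\mathrm{OPT}\le(1-\alpha)^n$.

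For the first statement, choose $\eta$ with $4\eta(\ln(1/\varepsilon)+1)\le\varepsilon$, and put $n=\lceil\ln(1/\varepsilon)/\alpha\rceil$. Then
$$(1-\alpha)^n\le\varepsilon,\qquad(1-4\eta\alpha)^n\ge1-4\eta\alpha n\ge1-\varepsilon.$$
The number $n$ does not depend on the machine. By Lemma 3.4 and (15), the effect is identifiable unless some copy contains $E_1\cup\{f_0\}$. This event has probability at most $n\alpha\nu\le\varepsilon$.

For the second statement, $\mathrm{val}_1\le\mathrm{val}_2$ is immediate, and $\mathrm{val}_2\le\mathrm{OPT}$ because validity passes to subgraphs. A functional is valid in at most $2^k$ subgraphs of positive probability, and the effect is identifiable in each of them. Hence $\mathrm{OPT}\le2^k\mathrm{val}_1$.

For the lower bound, take $\eta=1/8$ and $n=\lfloor k/16\rfloor\ge k/32$. The bounds for accepting and rejecting machines differ by the factor
$$\left(\frac{1-\alpha/2}{1-\alpha}\right)^n\ge(1+\alpha/2)^{k/32}.$$
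Any $c>0$ with $2^{32c}<1+\alpha/2$ therefore works. ∎

**Proof of Corollary 4.3.** A halting Turing machine that uses space $s$ is simulated by a three-counter machine in $2^{O(s)}$ steps [5]. Two counters encode the two halves of the tape, and the third is used for multiplication and division. An input to a PSPACE problem thus yields, in polynomial time, a three-counter machine that accepts or rejects accordingly within exponentially many steps.

By (B3), we can choose a polynomially bounded $m$ such that $2^m>|K|$ whenever the machine rejects. In the instance of Theorem 4.1, replace each vertex of $W\setminus(\{x,b\}\cup O)$ by a bidirected clique of $m$ binary vertices, each inheriting its edges. No uncertain edge meets a replaced vertex, so there are still sixteen.

Grouping the bits turns a model of the new graph into a model of the old one. Hence (14) holds if the machine accepts.

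If the machine rejects, use the cubes $\{\pm1\}^m$ for the replaced vertices in Section A.4. A density that factorizes over a graph still factorizes after vertices are split into cliques of their coordinates, so Lemma A.1 applies as before. All other observed variables in that construction are already binary. Hence $\mathrm{OPT}\le1-\alpha$. ∎
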